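# Exact Worst-Case Complexity of the Modified Conjugate Descent Projection Method for Strongly Monotone and Nonsingular Monotone Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The modified conjugate descent projection method (MCDPM) of Aji et al. solves convex constrained monotone equations. It combines steepest descent with a conjugate descent term through a secant weight. We determine its worst-case iteration complexity for a fixed Lipschitz constant, any fixed admissible parameters and a small modulus $\mu$. Reducing the error by a factor $\varepsilon\le1/4$ takes $\Theta(\mu^{-3}\log(1/\varepsilon))$ iterations on $\mu$-strongly monotone equations. It takes $\Theta(\mu^{-6}\log(1/\varepsilon))$ iterations on monotone equations with $\|H(x)-H(y)\|\ge\mu\|x-y\|$. The sixth power is attained by a small multiple of a $3\times3$ orthogonal matrix on the nonnegative orthant, and it cannot be attained without constraints. With the Liu–Storey term that MCDPM replaced, the two exponents are at most 2 and 4.

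**INDEX TERMS** Monotone equations, conjugate descent, projection method, worst-case complexity, lower bounds.

## I. INTRODUCTION

This paper determines how many iterations a conjugate gradient projection method needs to solve

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is a closed convex set and $H:\mathbb R^n\to\mathbb R^n$ is Lipschitz and monotone, that is, $(H(x)-H(y))^T(x-y)\ge0$ for all $x,y$.

Many derivative-free methods for (1) use the hyperplane projection step of Solodov and Svaiter [2]. Wang et al. [3] adapted this step to convex constraints. Cheng [4] combined it with a conjugate gradient direction, and Xiao and Zhu [5] applied such a combination to compressive sensing. A general framework for these methods is reviewed by Jin et al. [6], and recent variants are due to Hamiss et al. [7]. The usual analysis rests on a descent inequality $H(x_k)^Td_k\le-c\|H(x_k)\|^2$ with a fixed $c>0$.

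Yuan et al. [8] proposed a convex combination of steepest descent and a three-term Liu–Storey (LS) correction, with a weight computed from the latest secant pair. Aji et al. [1] replaced the LS correction by a conjugate descent (CD) correction and added the projection step. In their method, MCDPM, the descent constant is the weight itself, so it depends on the trajectory. Their convergence theorem asserts that $\liminf\|H(x_k)\|=0$, and gives no rate.

The closest earlier work on slow convergence concerns minimization. Powell [9] observed that, once the Fletcher–Reeves direction is almost orthogonal to the gradient, the resulting short steps keep it so. Gilbert and Nocedal [10] discussed this jamming further. Das Gupta et al. [11] showed that the Fletcher–Reeves and Polak–Ribière–Polyak methods can behave no better than steepest descent. Our Lemma 4 is a quantitative form of Powell's idea.

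We ask for the best rate that can be proved for MCDPM on well-posed problems, and we know of no published answer. Call $H$ *nonsingular with modulus* $\mu$ if $\|H(x)-H(y)\|\ge\mu\|x-y\|$ for all $x,y$. The table gives the worst-case number of iterations needed to reduce the error by a factor $\varepsilon\le1/4$, divided by $\log(1/\varepsilon)$. The Lipschitz constant and the parameters are fixed, and $\mu\to0$.

| Direction in the projection method | Strongly monotone | Nonsingular monotone |
|---|---|---|
| $-H(x_k)$ (standard bounds) | $O(\mu^{-1})$ | $O(\mu^{-2})$ |
| Secant weight with LS term | $O(\mu^{-2})$ | $O(\mu^{-4})$ |
| Secant weight with CD term (MCDPM) | $\Theta(\mu^{-3})$ | $\Theta(\mu^{-6})$ |

Thus replacing LS by CD strictly worsens the worst case in both classes. The upper bounds for MCDPM come from the argument of [2], [3] with the constants tracked. Our main contribution is that MCDPM attains them from its prescribed first direction.

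Jamming accounts for the exponent 3. The exponent 6 needs a second mechanism. Whenever the weight starts to recover, backtracking accepts a longer step, and that step resets the weight. Both lower bounds exploit the fact that MCDPM is not invariant under scaling of $H$ (see Remark 2).

Section II states the method and proves the upper bounds. Section III proves the lower bounds, and Section IV concludes.

## II. ALGORITHM AND UPPER BOUNDS

In this section, we fix the form of the algorithm and estimate the progress of one iteration.

**Definition 1:** $P_\Omega(x)$ denotes the point of $\Omega$ nearest to $x$. The map $P_\Omega$ is nonexpansive.

Write $H_k=H(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=H_{k+1}-H_k$. Set $\ell_0=1$ and $d_0=-H_0$. For $k\ge1$, the weight (called $L_k$ in [1]) and the direction are

$$\ell_k=\frac{\|y_{k-1}\|^2}{\|y_{k-1}\|^2+\max\{0,y_{k-1}^Ts_{k-1}\}},\qquad d_k=-\ell_kH_k+(1-\ell_k)w_k, \tag{2}$$

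$$w_k=\frac{(H_k^Tb_k)\,d_{k-1}-(H_k^Td_{k-1})\,b_k}{\max\{2\chi\|d_{k-1}\|\|b_k\|,\,-d_{k-1}^TH_{k-1}\}}. \tag{3}$$

MCDPM takes $b_k=H_k$. We call the choice $b_k=y_{k-1}$ the *LS variant*.

**Algorithm 1**

**Step 0.** Choose $x_0\in\Omega$, $\gamma\in(0,2)$, $\sigma>0$ and $\beta,\chi\in(0,1)$. Set $k=0$.

**Step 1.** Stop if $H_k=0$. Otherwise compute $d_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$-H(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{4}$$

**Step 3.** Put $z_k=x_k+\alpha_kd_k$. If $z_k$ solves (1), set $x_{k+1}=z_k$. Otherwise set

$$x_{k+1}=P_\Omega[x_k-\gamma\zeta_kH(z_k)],\qquad \zeta_k=\frac{\pi_k}{\|H(z_k)\|^2},\qquad \pi_k=H(z_k)^T(x_k-z_k).$$

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark 1:** Some displays in our copy of [1] disagree with its text and proofs, and we follow the latter. Formula (3) with $b_k=H_k$ is the CD term estimated in [1, Lemma 4]. Step 3 is the update analyzed in [1, Lemma 3]. The weight is $y^Ty/y^T\hat s$ for the latest available pair, where $\hat s=s+(\max\{0,-y^Ts/\|y\|^2\}+1)y$.

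We use the following assumptions, for all $x,y\in\mathbb R^n$ and with $0<\mu\le1$.

- $(G_1)$ $H$ is monotone.
- $(G_2)$ $\|H(x)-H(y)\|\le L\|x-y\|$.
- $(G_3)$ Problem (1) has a solution $\bar x$.
- $(G_4)$ $\|H(x)-H(y)\|\ge\mu\|x-y\|$.
- $(G_5)$ $(H(x)-H(y))^T(x-y)\ge\mu\|x-y\|^2$.

The first three are those of [1], and $(G_5)$ implies $(G_1)$ and $(G_4)$. **We assume $(G_1)$–$(G_4)$ throughout.** Then $\bar x$ is the only zero of $H$. If the algorithm stops, we set all later iterates equal to $\bar x$. Define

$$E_k=\|x_k-\bar x\|,\qquad D_k=\|d_k\|/\|H_k\|,\qquad\tau_k=\alpha_k\ell_k.$$

In this section, $c$ and $C$ are positive constants that depend only on $L,\beta,\gamma,\sigma,\chi$ and may change from line to line. Lemmas 1–3 hold for both choices of $b_k$.

**Lemma 1:** We have $\mu/2\le\mu/(1+\mu)\le\ell_k\le1$ and $\|w_k\|\le\|H_k\|/\chi$. Moreover,

$$H_k^Td_k=-\ell_k\|H_k\|^2,\qquad \ell_k\le D_k\le1+1/\chi.$$

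**Proof:** By $(G_1)$ and $(G_4)$, $0\le y_{k-1}^Ts_{k-1}\le\|y_{k-1}\|^2/\mu$, which gives the bounds on $\ell_k$. The numerator of (3) is orthogonal to $H_k$ and has norm at most $2\|H_k\|\|b_k\|\|d_{k-1}\|$. The other claims follow. □

**Lemma 2:** The line search terminates, and

$$\min\Big\{1,\frac{\beta\ell_k}{(L+\sigma)D_k^2}\Big\}\le\alpha_k\le\frac{\ell_k}{\sigma D_k^2}, \tag{5}$$

$$\pi_k\ge\sigma\|x_k-z_k\|^2,\qquad\frac{\sigma}{L+\sigma}\tau_k\|H_k\|^2\le\pi_k\le\tau_k\|H_k\|^2. \tag{6}$$

In particular, $\tau_k\ge c\ell_k^2$.

**Proof:** For $\alpha>0$, assumptions $(G_1)$ and $(G_2)$ give

$$\ell_k\|H_k\|^2-L\alpha\|d_k\|^2\le-H(x_k+\alpha d_k)^Td_k\le\ell_k\|H_k\|^2.$$

So (4) holds when $\alpha\le\ell_k/((L+\sigma)D_k^2)$ and fails when $\alpha>\ell_k/(\sigma D_k^2)$. This proves (5), and Lemma 1 then gives $\tau_k\ge c\ell_k^2$.

Now take $\alpha=\alpha_k$ and multiply by $\alpha_k$. Test (4) becomes the first inequality of (6), and the display above becomes

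$$\tau_k\|H_k\|^2-L\|x_k-z_k\|^2\le\pi_k\le\tau_k\|H_k\|^2.$$

Substituting $\|x_k-z_k\|^2\le\pi_k/\sigma$ completes the proof. □

**Lemma 3:** We have $E_{k+1}^2\le(1-c\mu^2\tau_k^2)E_k^2$. If $(G_5)$ holds, then $E_{k+1}^2\le(1-c\mu\tau_k)E_k^2$.

**Proof:** We may assume $H(z_k)\ne0$. Since $P_\Omega$ is nonexpansive, expanding the square gives

$$E_{k+1}^2\le E_k^2-\gamma\zeta_k\big[2H(z_k)^T(z_k-\bar x)+(2-\gamma)\pi_k\big]. \tag{7}$$

Also $\|H(z_k)\|\le(1+LD_k)\|H_k\|\le C\|H_k\|$, so $\zeta_k\ge c\tau_k$ by (6).

The first term in the bracket is nonnegative, and $\pi_k\ge c\tau_k\mu^2E_k^2$ by (6) and $(G_4)$. This proves the first claim. Under $(G_5)$, the bracket is at least

$$2\mu\|z_k-\bar x\|^2+(2-\gamma)\sigma\|x_k-z_k\|^2\ge c\mu E_k^2,$$

which proves the second. □

Lemma 3 gives $s_k\ne0$, and hence $y_k\ne0$ by $(G_4)$. By induction, the algorithm is well defined.

**Theorem 1:** Under $(G_1)$–$(G_4)$, we have $E_k\le\exp(-c\mu^\theta k)E_0$, with $\theta=6$ for MCDPM and $\theta=4$ for the LS variant. If $(G_5)$ also holds, the exponents are $\theta=3$ and $\theta=2$, respectively.

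**Proof:** For MCDPM, insert $\tau_k\ge c\ell_k^2\ge c\mu^2$ into Lemma 3.

For the LS variant, we first show that

$$\|w_{j+1}\|\le C\sqrt{\ell_j}\,\|H_{j+1}\|. \tag{8}$$

If $\ell_j>\sigma/(4L^2)$, this follows from Lemma 1. Otherwise, (5) and $\alpha_j\le1$ give $\alpha_jD_j\le\sqrt{\ell_j/\sigma}\le1/(2L)$, so $\|H(z_j)\|\ge\|H_j\|/2$. Then

$$\|y_j\|\le L\|s_j\|\le L\gamma\pi_j/\|H(z_j)\|\le4L\alpha_j\ell_j\|H_j\|.$$

Using the second entry of the maximum in (3), we obtain

$$\frac{\|w_{j+1}\|}{\|H_{j+1}\|}\le\frac{2\|y_j\|\|d_j\|}{\ell_j\|H_j\|^2}\le8L\alpha_jD_j\le8L\sqrt{\ell_j/\sigma}.$$

This proves (8).

It follows that $D_j^2\le C(\ell_j+\ell_{j-1})$ for $j\ge1$. By (5),

$$\tau_j\ge\frac{c\,\ell_j^2}{\ell_j+\ell_{j-1}}\ge\frac c4(3\ell_j-\ell_{j-1}).$$

We may choose this $c$ so that also $\tau_0\ge c$. Summing gives $\sum_{j<k}\tau_j\ge c\mu k/4$. By the Cauchy–Schwarz inequality, $\sum_{j<k}\tau_j^2\ge c^2\mu^2k/16$. Lemma 3 finishes the proof. □

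The next theorem shows that an example with exponent 6 must use the constraint.

**Theorem 2:** If $(G_1)$–$(G_4)$ hold and $\Omega=\mathbb R^n$, then MCDPM halves $E_k$ within every $C\mu^{-5}$ iterations.

**Proof:** In a projection step, $s_k=-\gamma\zeta_kH(z_k)$. Hence $\|s_k\|^2=\gamma^2\zeta_k\pi_k$ and $\|s_k\|\ge c\ell_k^2\|H_k\|$. We claim that two consecutive projection steps satisfy

$$c\mu^2\frac{\ell_k^2}{\ell_{k+1}}\|H_k\|^2\le\|H_k\|^2-\|H_{k+1}\|^2+C\big(\|s_k\|^2+\|s_{k+1}\|^2\big). \tag{9}$$

If $\ell_{k+1}>1/2$, then $\|H_{k+1}\|\le C\|s_{k+1}\|$, and (9) follows.

If $\ell_{k+1}\le1/2$, then (2) gives $y_k^Ts_k\ge\|y_k\|^2/(2\ell_{k+1})\ge\|y_k\|^2$. We have the identity

$$\|H_{k+1}\|^2-\|H_k\|^2=-\frac{2y_k^Ts_k}{\gamma\zeta_k}+2y_k^T(H_k-H(z_k))+\|y_k\|^2.$$

By Young's inequality and (6), the middle term is at most

$$\frac{\|y_k\|^2}{\gamma\zeta_k}+\frac{\gamma\zeta_kL^2\pi_k}{\sigma}\le\frac{y_k^Ts_k}{\gamma\zeta_k}+C\|s_k\|^2.$$

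The last term is at most $L^2\|s_k\|^2$. Finally,

$$\frac{y_k^Ts_k}{\gamma\zeta_k}\ge\frac{\mu^2\|s_k\|^2}{2\ell_{k+1}\gamma\zeta_k}=\frac{\gamma\mu^2\pi_k}{2\ell_{k+1}}\ge c\mu^2\frac{\ell_k^2}{\ell_{k+1}}\|H_k\|^2.$$

This proves (9).

Suppose that $E_k>E_m/2$ for $m\le k\le m+N+1$. Then steps $m,\dots,m+N$ are projection steps with $\|H_k\|\ge\mu E_m/2$. By (7), their squared lengths sum to at most $CE_m^2$. Since $\ell_k^2/\ell_{k+1}\ge2\ell_k-\ell_{k+1}$, summing (9) over $m\le k<m+N$ gives

$$\mu^4E_m^2\,(N\mu/2-1)\le CE_m^2.$$

Thus $N\le C\mu^{-5}$. □

## III. WORST-CASE PROBLEMS

In this section, we show that both MCDPM exponents in Theorem 1 are attained. The parameters $\beta,\gamma,\sigma,\chi$ are arbitrary but fixed, and we put

$$V=1/(2\chi)>1/2.$$

Our problems have the form $H=\nu F$, where $F$ is monotone, nonsingular and 1-Lipschitz, and $\nu>0$ is sufficiently small. The constants $c,C$, those in $O(\cdot)$, and the threshold for $\nu$ may depend on the parameters, $F$ and $x_0$. **They never depend on $\nu$ or on the iteration index.**

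By Lemma 1, $\|H(z_k)-H_k\|=O(\nu)\|H_k\|$. Applying (6) with $L=\nu$ therefore gives

$$\zeta_k=(1+O(\nu))\tau_k,\qquad\|s_k\|=O(\tau_k)\|H_k\|,\qquad\|y_k\|=O(\nu\tau_k)\|H_k\|. \tag{10}$$

In particular, the algorithm never stops. Also $c\le\tau_0=\alpha_0\le1$ by (5).

Let $e_k=H_k/\|H_k\|$ and $P_k=I-e_ke_k^T$. Write

$$d_k=\|H_k\|(v_k-\ell_ke_k),\qquad v_k\perp e_k.$$

Then $v_0=0$ and $D_k^2=\ell_k^2+\|v_k\|^2$. For MCDPM, formulas (2) and (3) become

$$v_k=\frac{(1-\ell_k)\,P_k(v_{k-1}-\ell_{k-1}e_{k-1})}{\max\{2\chi D_{k-1},\ \ell_{k-1}\|H_{k-1}\|/\|H_k\|\}}. \tag{11}$$

The next lemma shows that small weights make the direction almost orthogonal to the residual within three iterations.

**Lemma 4:** Fix $a,K>0$, and allow the constants to depend on them. Suppose that $\|P_1e_0\|\ge a\nu$ and that $\ell_j\le K\nu$ for $1\le j\le k$. Then $v_j^Tv_{j-1}>0$ for $2\le j\le k$. Moreover, for $3\le j\le k$,

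$$\|v_j\|=V(1-\ell_j)+O(\nu^2),\qquad\alpha_j=O(\nu),\qquad\tau_j=O(\nu^2). \tag{12}$$

**Proof:** By (10), the denominator of $v_j$ in (11) is at most $2D_{j-1}$. Since $D_0=1$, we get $\|v_1\|\ge a\nu/3$.

Let $j\ge2$, and assume that $\|v_{j-1}\|\ge a\nu/3$. Then $D_{j-1}\le(1+3K/a)\|v_{j-1}\|$. Since $\tau_{j-1}\le K\nu$, estimate (10) gives $\|P_j-P_{j-1}\|=O(\nu^2)$. Hence

$$P_j(v_{j-1}-\ell_{j-1}e_{j-1})=v_{j-1}+O(\nu^2)\|v_{j-1}\|. \tag{13}$$

It follows that $v_j^Tv_{j-1}>0$ and

$$\|v_j\|\ge c_0:=\frac1{3(1+3K/a)}.$$

As $c_0\ge a\nu/3$, induction gives both conclusions for all $2\le j\le k$.

For $j\ge3$, we now have $\|v_{j-1}\|\ge c_0$. So $D_{j-1}=(1+O(\nu^2))\|v_{j-1}\|$, and the first entry of the maximum in (11) is the larger one. Equations (11) and (13) give the formula for $\|v_j\|$. The bounds on $\alpha_j$ and $\tau_j$ follow from (5). □

**Problem 1:** Let $F$ be any strongly monotone 1-Lipschitz map, let $H=\nu F$, and let $\Omega=\mathbb R^n$. Start at any point $x_0$ where $F$ is differentiable and the vectors $F(x_0)$ and $F'(x_0)F(x_0)$ are linearly independent.

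For affine $F$, this condition excludes only $\bar x$ and the points for which $x_0-\bar x$ is an eigenvector of $F'$.

**Theorem 3:** On Problem 1, for all sufficiently small $\nu$ and all $k\ge0$, MCDPM satisfies

$$\tfrac12(1-C\nu^3)^kE_0\le E_k\le\exp(-c\nu^3k)E_0.$$

**Proof:** Let $m$ be the strong monotonicity modulus of $F$. The upper bound is Theorem 1 with $\mu=m\nu$.

For $j\ge1$, we have $\ell_j\le\|y_{j-1}\|^2/y_{j-1}^Ts_{j-1}\le\nu/m$. By (10), $s_0=-\gamma\alpha_0\nu F(x_0)+O(\nu^2)$, so

$$F(x_1)=F(x_0)-\gamma\alpha_0\nu F'(x_0)F(x_0)+o(\nu).$$

Linear independence gives $\|P_1e_0\|=\|P_0e_1\|\ge a\nu$ for some fixed $a>0$. Lemma 4 thus yields $\tau_k=O(\nu^2)$ for every $k\ge3$.

By (10), $\|s_k\|=O(\nu\tau_k)E_k$. Hence $E_3\ge(1-O(\nu))E_0$, and $E_{k+1}\ge(1-C\nu^3)E_k$ for $k\ge3$. □

### A. A PROBLEM ON THE ORTHANT WITH EXPONENT SIX

**Problem 2:**

$$H(\xi_1,\xi_2,\xi_3)=\nu(-\xi_3,\ \xi_2,\ \xi_1),\qquad\Omega=\mathbb R^3_+,\qquad x_0=(1,1,0).$$

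This linear map satisfies $\xi^TH(\xi)=\nu\xi_2^2$ and $\|H(\xi)\|=\nu\|\xi\|$. So $(G_1)$–$(G_4)$ hold with $L=\mu=\nu$ and $\bar x=0$.

We align $\nu$ with the backtracking grid. Fix $\eta>0$ such that

$$\beta(1+\eta)<1,\qquad2\eta\le(2+V)^{-2}. \tag{14}$$

Call $\nu$ *admissible* if

$$\alpha_*:=\frac{\beta(1+\eta)\nu}{\sigma V^2}\in\{\beta,\beta^2,\dots\}. \tag{15}$$

The admissible values form a geometric sequence with ratio $\beta$.

We first compute one iteration. Suppose that $x_j=r_j(1,t_j,0)$ with $r_j>0$ and $0<t_j\le1$ for all $j\le k$. Then $H_j=\nu r_j(0,t_j,1)$, and each $d_j$ has first coordinate zero. Consequently,

$$v_j=u_j\,\frac{(0,-1,t_j)}{\sqrt{1+t_j^2}},\qquad|u_j|\le1/\chi.$$

Drop the index $k$, use a prime for the index $k+1$, and define

$$p=\alpha\nu(\ell-ut),\qquad q=t-\alpha\nu(u+\ell t),\qquad g=\gamma\nu\zeta.$$

Then $d=\nu r(0,-\ell t-u,-\ell+ut)$, $z=r(1,q,-p)$ and $H(z)=\nu r(p,q,1)$. Therefore

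$$x-\gamma\zeta H(z)=r(1-gp,\ t-gq,\ -g).$$

Both $p$ and $g>0$ are $O(\nu)$, so the first coordinate is positive. The second is positive if $t\ge1/2$. It is also positive if $u\ge0$, because then $q\le t$. In either case, the projection only sets the third coordinate to zero. Thus $s=-gr(p,q,0)$ and $y=-g\nu r(0,q,p)$, and

$$r'=r(1-gp),\qquad t'=t-\frac{g(q-tp)}{1-gp},\qquad\ell'=\frac{\nu(p^2+q^2)}{q^2+\nu(p^2+q^2)}, \tag{16}$$

with $r',t'>0$.

By (16), the weight can become much larger than $\nu$ only if $|q|$ becomes much smaller than $|p|$. The next lemma shows that the line search prevents this forever.

**Lemma 5:** On Problem 2 with a sufficiently small admissible $\nu$, every MCDPM iterate has the form $x_k=r_k(1,t_k,0)$ with $r_k>0$ and $0<t_k\le1$. Moreover, $\ell_k\le6\nu$ and $u_k>0$ for all $k\ge1$, and (12) holds for all $j\ge3$.

**Proof:** Put $h_k=\ell_k/\nu$. By Lemma 1, $h_k\ge1/(1+\nu)$.

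*The first three iterations.* For $k=0,1,2$ in turn, we have $t=1+O(\nu)$, $p=O(\nu)$ and $q=1+O(\nu)$. By (16),

$$1=t_0>t_1>t_2>t_3\ge1/2,\qquad h_1,h_2,h_3=1+O(\nu).$$

Since $g_0\ge c\nu$, we also have $1-t_1\ge c\nu$. Hence

$$\|P_1e_0\|=\frac{1-t_1}{\sqrt{2(1+t_1^2)}}\ge c\nu.$$

By (11), $u_1$ has the sign of $-(0,1,1)^T(0,-1,t_1)=1-t_1$, so $u_1>0$.

*Short and long steps.* Let $k\ge3$. Suppose that $x_0,\dots,x_k$ have the stated form and that $h_1,\dots,h_k\le6$. Then Lemma 4 applies with $K=6$. The vectors $(0,-1,t_j)$ have positive inner products with each other, so $v_j^Tv_{j-1}>0$ implies $u_1,\dots,u_k>0$. At the index $k$, (12) gives

$$u=V(1-\nu h)+O(\nu^2),\qquad D=V+O(\nu),\qquad\alpha=O(\nu). \tag{17}$$

Because $H$ is linear and $0\le d^TH(d)\le\nu\|d\|^2$, a trial step passes (4) exactly when it is at most

$$\frac{\ell\|H_k\|^2}{\sigma\|d\|^2+d^TH(d)}=(1+O(\nu))\,\frac h{1+\eta}\cdot\frac{\alpha_*}\beta.$$

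By (14), this threshold exceeds $\alpha_*$. Hence either $\alpha=\alpha_*$, and we call the step *short*, or $\alpha\ge\alpha_*/\beta$, and we call it *long*. The same formula shows that

$$h\le1+\eta/2\ \Rightarrow\ \text{short},\qquad h\ge1+3\eta/2\ \Rightarrow\ \text{long}. \tag{18}$$

In both cases, (10) gives $c\nu^3\le g\le C\nu^3$.

Let $\delta=\alpha_*\nu$, which is a fixed multiple of $\nu^2$. Define $T_k$ and $\bar T$ by

$$t_k=\delta(V+\nu T_k),\qquad\bar T=12/\sqrt\eta.$$

We prove by induction on $k\ge3$ that the suppositions above hold, together with one of the following:

- (a) step $k$ is short and $T_k\ge1$;
- (b) step $k$ is long and $1-\nu^{5/2}\le T_k\le\bar T$.

For $k=3$, case (a) holds by (18), because $h_3=1+O(\nu)$ and $t_3\ge1/2$.

*The step from (a).* Here $\alpha\nu=\delta$, $t=O(\nu^2)(1+T)$ and $T+Vh\ge(1+T)/3$. Using (17), we find

$$q=\delta\nu\big(T+Vh-ht+O(\nu)\big)=\delta\nu(T+Vh)(1+O(\nu)),$$

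$$p=\delta\nu(h-ut/\nu)=\delta\nu\big(h+O(\nu)(1+T)\big).$$

Hence $p/q=h/(T+Vh)+O(\nu)$. Since $t\le1$ and $th/(T+Vh)=O(\nu^2)$, we also have $tp/q=O(\nu)$. So (16) gives $t'-t=-gq(1+O(\nu))$ and

$$h'=1+\Big(\frac h{T+Vh}\Big)^2+O(\nu),\qquad T-C\nu^3(1+T)\le T'<T. \tag{19}$$

In particular, $t'<t\le1$ and $h'\le1+V^{-2}+O(\nu)\le6$. The suppositions therefore hold at $k+1$, and (18) applies there. Two consequences of (19) are:

- If $T\le2$, then $h'\ge1+(2+V)^{-2}-O(\nu)\ge1+3\eta/2$ by (14), so step $k+1$ is long.
- If $T\ge\bar T$, then $h'\le1+\eta/4+O(\nu)$, so step $k+1$ is short.

Thus, if step $k+1$ is short, then $T>2$, and (19) gives $T'\ge1$. This is (a). If step $k+1$ is long, then $T'<T<\bar T$, and (19) gives $T'\ge1-2C\nu^3\ge1-\nu^{5/2}$. This is (b).

*The step from (b).* Now $t=\delta V+O(\nu^3)$ and $\delta/\beta\le\alpha\nu\le C\nu^2$. By (17),

$$p=O(\nu^3),\qquad q=-(\alpha\nu-\delta)V+O(\nu^3)\in[-C\nu^2,-c\nu^2].$$

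So $p/q=O(\nu)$, and (16) yields

$$h'=1+O(\nu),\qquad c\nu^5\le t'-t\le C\nu^5.$$

Therefore $h'\le6$ and $t'\le1$, and step $k+1$ is short by (18). Dividing $t'-t$ by $\delta\nu$ gives

$$T'\ge1-\nu^{5/2}+c\nu^2\ge1.$$

This is (a), and the induction is complete. □

**Theorem 4:** On Problem 2, for all sufficiently small admissible $\nu$ and all $k\ge0$, MCDPM satisfies

$$E_k\ge\tfrac12(1-C\nu^6)^kE_0.$$

**Proof:** By Lemma 5, $u_kt_k\ge0$, so $p_k\le\nu\tau_k$. By (10), $g_k\le C\nu\tau_k$. Thus (16) gives

$$r_{k+1}\ge(1-C\nu^2\tau_k^2)\,r_k.$$

We have $\tau_k\le1$ for $k\le2$, and $\tau_k=O(\nu^2)$ for $k\ge3$ by Lemma 5. The claim follows because $E_k\ge r_k$, $r_0=1$ and $E_0=\sqrt2$. □

### B. THE EXACT COMPLEXITY

Let $N_{\rm ns}(\mu,\varepsilon)$ be the supremum of the first index $k$ at which MCDPM reaches $E_k\le\varepsilon E_0$. The supremum is over all dimensions, all problems satisfying $(G_1)$–$(G_4)$, and all $x_0\in\Omega$. Define $N_{\rm sm}(\mu,\varepsilon)$ in the same way, with $(G_5)$ added.

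**Theorem 5:** Fix $L>0$ and any parameters allowed in Step 0. There are $\mu_0,c,C>0$, depending only on these, such that for $0<\mu\le\mu_0$ and $0<\varepsilon\le1/4$,

$$c\mu^{-3}\log(1/\varepsilon)\le N_{\rm sm}(\mu,\varepsilon)\le C\mu^{-3}\log(1/\varepsilon),$$

$$c\mu^{-6}\log(1/\varepsilon)\le N_{\rm ns}(\mu,\varepsilon)\le C\mu^{-6}\log(1/\varepsilon).$$

Both lower bounds are attained by linear maps, on $\Omega=\mathbb R^2$ and $\Omega=\mathbb R^3_+$, respectively.

**Proof:** The upper bounds follow from Theorem 1.

For $N_{\rm sm}$, apply Theorem 3 with $F(\xi)=(\xi_1/2,\xi_2)$, $x_0=(1,1)$ and $\nu=2\mu$. For $N_{\rm ns}$, apply Theorem 4 with the admissible $\nu\in[\mu,\mu/\beta)$. For small $\mu$ we have $\nu\le L$, so both problems belong to the required classes.

With $\theta=3$ or $\theta=6$, the inequality $E_k\le\varepsilon E_0$ forces $(1-C\nu^\theta)^k\le2\varepsilon\le\sqrt\varepsilon$. Taking logarithms gives the lower bounds. □

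**Corollary 1:** For fixed parameters and every sufficiently small $\mathrm{Tol}>0$, there is a linear, monotone, 1-Lipschitz equation on $\mathbb R^3_+$, with $E_0=\sqrt2$, on which MCDPM needs at least $c\,\mathrm{Tol}^{-6}$ iterations to reach $\|H_k\|\le\mathrm{Tol}$.

**Proof:** Take Problem 2 with the admissible $\nu\in[4\,\mathrm{Tol},\,4\,\mathrm{Tol}/\beta)$. Then $\|H_k\|=\nu E_k\le\mathrm{Tol}$ implies $E_k\le E_0/4$, and Theorem 4 applies. □

By comparison, the direction $d_k=-H_k$ has $\tau_k\ge c$. For this direction, (7) gives the standard $O(\mathrm{Tol}^{-2})$ bound, and Lemma 3 gives the first row of the table in Section I.

**Remark 2:** The two linear examples are well conditioned but have small norm, and dividing $H$ by $\nu$ removes the slowdown. Normalizing the Lipschitz constant does not improve the worst case, however. Append a coordinate $\xi$ with the equation $L\xi=0$ and initial value zero. The iterates are unchanged, while the best Lipschitz constant becomes $L$. Hence Theorem 5 also holds among maps whose best Lipschitz constant is exactly $L$.

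## IV. CONCLUSION

For a fixed Lipschitz constant and fixed parameters, the worst-case exponent of MCDPM in $1/\mu$ is exactly 3 on strongly monotone equations and exactly 6 on nonsingular monotone equations with convex constraints. No fixed choice of $\beta,\gamma,\sigma,\chi$ lowers these exponents. Restoring the LS term lowers them to at most 2 and 4. Replacing $\ell_k$ by $\max\{\ell_k,1/2\}$ lowers them to at most 1 and 2, by the proofs of Lemmas 2 and 3.

These results are asymptotic in $\mu$ and assume exact arithmetic, so they do not contradict the experiments in [1]. We have not shown that the exponent 4 of the LS variant is attained. For unconstrained nonsingular monotone equations, Theorems 2 and 3 place the exponent of MCDPM between 3 and 5, and its exact value remains open.
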